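# Superlinear Overparametrization Is Necessary for ALS on Smoothed Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least squares (ALS) fits a third-order tensor of rank $r$ with $k$ rank-one terms, where $k$ may exceed $r$. Arvanitakis, Srinivas and Vijayaraghavan asked whether $k=\Omega(r^{1+c})$ terms are necessary, for some $c>0$, when the tensor is smoothed and the algorithm starts at random.

We prove that they are. For every large $r$ we construct one base tensor on whose smoothed versions ALS fails for every $k\le r^{1+c}$. The algorithm is ordinary sequential ALS with exact solves and Gaussian initialization. The base vectors have norm at most one, and the smoothing is inverse polynomial. With high probability, no iterate explains more than a vanishing fraction of the squared norm of the tensor.

The construction has two parts. A trap, built from matrix multiplication tensors, holds more terms than its rank. A loader steers every randomly initialized term into the trap.

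## 1 Introduction

Tensor decomposition is a basic setting for studying how overparametrization helps a local algorithm. A smoothed tensor of rank $r\ll n$ has linearly independent factors, so spectral methods decompose it in polynomial time [4, 9]. In practice ALS is used instead. Arvanitakis, Srinivas and Vijayaraghavan [2] proved a global convergence guarantee for ALS with $k=O(r^2)$ terms. They then asked whether $o(r^2)$ terms suffice, or whether $r^{1+c}$ are necessary [3].

Zhang et al. [17] obtained three partial lower bounds with their VALG system. One confines a factor to its initial span. The other two assume that the trajectory moves little, and leave the probability of that event open.

An unconditional bound faces two difficulties. First, it needs a trap that survives smoothing, which exact orthogonality does not. The trap must also hold more than $r$ terms, although $r$ terms would fit the tensor. Second, the terms must enter the trap from a random start, although every update couples all of them.

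We obtain the trap from fast matrix multiplication. The tensor of $p\times p$ matrix multiplication has spectral norm one and squared Frobenius norm $p^3$, yet its rank is below $p^{2.38}$. It therefore has room for many more weakly interacting terms than its rank. We modify it so that each term is pinned separately. The loader then uses the first sweeps of ALS to turn each Gaussian term into a point of the trap.

**Contributions.**

1. We prove the $r^{1+c}$ lower bound for unmodified ALS on smoothed tensors (Theorem 1). It assumes nothing about the trajectory and holds for all time.
2. We show that the failure is almost total. The relative squared error stays above $1-r^{-2/5}$, and this holds on a whole ball of tensors of inverse-polynomial radius.
3. We reduce coupled ALS with more terms than the rank to noisy power iterations, one for each term. The reduction remains valid over an infinite horizon (Lemma 6).

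**Organization.** Section 2 reviews earlier work. Section 3 constructs the tensor. Section 4 states and proves the theorem, and Section 5 lists what remains open.

## 2 Related Work

### 2.1 Overparametrized tensor decomposition

Wang et al. [16] analyze a modified gradient method with polynomial overparametrization. They also exhibit bad local minima, but do not show that a random start reaches them. Sharan and Valiant [11] observe that ALS often misses components, and they analyze an orthogonalized variant.

The closest lower bounds are those of [17], for $r<k\le r^{5/4}$. They concern span-constrained methods and, conditionally, half-relaxed parallel ALS and balanced gradient descent. The same paper gives an upper bound of about $r^{5/3}$ terms for a specially designed procedure on nearly orthogonal tensors.

### 2.2 Local analysis of alternating methods

Uschmajew [15] studies ALS near a solution as a Gauss–Seidel iteration on a semidefinite Hessian. We use that viewpoint for a single term. Anandkumar, Ge and Janzamin [1] control overcomplete rank-one updates by tracking both column norms and operator norms of errors, as we do in Lemma 6. Hu et al. [10] give explicit local rates for ALS. These results concern convergence near a solution, whereas we prove that a random start never approaches a global optimum.

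### 2.3 Matrix multiplication tensors

We use the Coppersmith–Winograd bound $\omega<2.376$ [6]. The spectral and nuclear norms of matrix multiplication tensors are discussed by Derksen [7]. Smirnov [12] and others use ALS to search for fast multiplication algorithms. Our trap exploits the gap between those algorithms and the locally best rank-one terms.

## 3 The Construction

We fix constants $N,\lambda,\theta,\delta$ in this order. Here $N$ is a large multiple of $50$, and each of the others is small given the preceding ones. An integer $q$ tends to infinity, and
$$p=q^N,\qquad m=p^{2.38},\qquad D=p^{0.82},\qquad \kappa=p^{-0.56}.$$
We write tensors as trilinear forms in three modes $x,y,z$. Each mode is an orthogonal sum of blocks of coordinates.

### 3.1 The Trap

Let $\mathcal U,\mathcal V,\mathcal W$ be disjoint sets of $N$, $N$ and $N-1$ *sites*. Put $L_{\mathcal U}=(\mathbb R^q)^{\otimes\mathcal U}$, and define $L_{\mathcal V},L_{\mathcal W}$ likewise. The main trap blocks are matrices
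$$x^0\in L_{\mathcal U}\otimes L_{\mathcal V},\qquad y^0\in L_{\mathcal V}\otimes L_{\mathcal W},\qquad z^0\in L_{\mathcal W}\otimes L_{\mathcal U}.$$
Each site $\alpha\in\mathcal W$ contributes $q^2$ further matrices $x^\alpha_{ab}$, shaped like $x^0$. Cyclically, the sites of $\mathcal U$ contribute $y^\alpha_{ab}$ and those of $\mathcal V$ contribute $z^\alpha_{ab}$.

Let $I^\alpha_{ab}$ be the matrix unit $e_ae_b^\top$ acting on site $\alpha$. Define
$$M_0=\operatorname{tr}(x^0y^0z^0),\qquad M_\alpha=\sum_{a,b}\operatorname{tr}(x^\alpha_{ab}\,y^0I^\alpha_{ab}z^0)\quad(\alpha\in\mathcal W),$$
and define $M_\alpha$ cyclically for the other sites. Each $M_\alpha$ is a matrix multiplication tensor after regrouping indices. Let $M'_\alpha$ be the part of $M_\alpha$ with $a=b$. Put
$$F=M_0+\lambda\sum_\alpha M_\alpha,\qquad F_\kappa=F-\kappa\sum_\alpha M'_\alpha .$$

A *labeling* $\ell$ assigns a unit vector $\ell_\alpha\in\mathbb R^q$ to each site. Write $\ell_{\mathcal U}=\bigotimes_{\alpha\in\mathcal U}\ell_\alpha$, and similarly for the other sets. A trap vector in mode $x$ is *aligned* with $\ell$ if
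$$x^0=\mu_0\,\ell_{\mathcal U}\otimes\ell_{\mathcal V},\qquad x^\alpha=\mu_\alpha\,\ell_\alpha\otimes\ell_\alpha\otimes\ell_{\mathcal U}\otimes\ell_{\mathcal V},\qquad 0\le\mu_\alpha\le\lambda\mu_0 .$$
The definition is cyclic in the other modes.

Contracting $F$ with two aligned vectors gives an aligned vector. Its ratios $\mu_\alpha/\mu_0$ all equal
$$\frac{\lambda}{1+\lambda\cdot(\text{sum of the ratios of the two inputs})}. \tag{1}$$

### 3.2 The Loader

The loader is the sum of the following forms.

1. **Scaffold.** With blocks $h^x,h^y,h^z\in\mathbb R^m$, take $\sqrt m\sum_jh^x_jh^y_jh^z_j$. It dominates the early iterates and keeps the terms nearly orthogonal.

2. **Labels, clock and carriers.** Each site has a *label block* $g_\alpha\in\mathbb R^q$. One site of $\mathcal U$ and one of $\mathcal W$ have their label blocks in mode $y$, and the rest are in mode $z$. A *clock* $\chi\in\mathbb R^D$ lies in mode $z$.

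   For each of these blocks $g\in\mathbb R^d$, split $[m]$ into $d$ equal groups, and let $a(j)$ be the group of $j$. Add a *carrier block* $b\in\mathbb R^m$ in mode $x$ and the form
   $$\gamma\sqrt d\sum_j b_j\,g_{a(j)}\,h_j ,$$
   where $h$ is the scaffold block of the remaining mode. We take $\gamma=1$ for labels and $\gamma=p^{\theta/2}$ for the clock. Thus the labels persist and the clock grows slowly.

3. **Amplifiers.** There are two *atoms*, $u\in L_{\mathcal U}$ in mode $x$ and $w\in L_{\mathcal W}$ in mode $y$. With amplifier blocks $e^y$ in mode $y$ and $e^x$ in mode $x$, take
   $$p^{0.6}\big(\langle e^y,u\otimes\chi\rangle+\langle e^x,w\otimes\chi\rangle\big).$$
   These forms erase the atoms while the clock is small and amplify them later.

4. **Injection.** Take $p^{0.521}\langle z^0,w\otimes u\rangle$.

5. **Chains.** A chain is a form $\sum_{j\ge1}\omega_j\langle f_j,f_{j-1}\otimes g_{\alpha_j}\rangle$. Here $f_0$ is a label block in mode $y$, the $g_{\alpha_j}$ lie in mode $z$, and the $f_j$ alternate between modes $x$ and $y$. All intermediate blocks are new. Three chains run through the sites of $\mathcal U$, of $\mathcal W$ and of $\mathcal V\cup\mathcal W$. They end in $u$, $w$ and $y^0$ respectively, as the parities of the site sets allow.

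   Every $\omega_j$ except the last equals $p^{-3}$. For a chain with $l$ sites, the last weight makes $(q/m)^{l/2}\prod_j\omega_j$ equal to $p^{-K_0}$ for the first two chains and $p^{-K_1}$ for the third. Here $K_0=10N$, and the constant $K_1\ge K_0$ is fixed in Section 4.5. All chain weights are at most $p^{-3}$.

Up to a final rescaling, the base tensor is
$$\bar T=\text{loader}+p^{0.689}F_\kappa .$$

**Lemma 1 (Rank).** *For large $q$, each mode has dimension at most $(3N+2)m$. The tensor $\bar T$ is a sum of at most $(3N+2)m$ rank-one tensors whose factors have norm $p^{O(1)}$.*

*Proof.* The scaffold and the $3N$ carriers use $m$ terms each. The other loader forms use $O(p^2)$ terms.

By [6], for some fixed $n_0$ the product of real $n_0\times n_0$ matrices has rank at most $n_0^{2.377}$. Recursion gives decompositions with polynomially bounded coefficients. The form $F_\kappa$ is a combination of $O(q)$ matrix multiplication tensors with sides at most $pq$. It therefore needs $O(q(pq)^{2.377})=o(m)$ terms. The dimension bound follows by counting blocks. ∎

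## 4 The Smoothed Lower Bound for ALS

### 4.1 Statement

> **Open question** [3], as formulated in [17]. Is there an absolute $c>0$ such that, on smoothed tensors of rank $r$ and for $r<k\le r^{1+c}$, randomly initialized ALS or a similar method has a positive limiting objective with constant probability?

**Formalized setting and preliminaries.** Given base vectors $\bar a_j,\bar b_j,\bar c_j\in\mathbb R^n$, add independent $\mathcal N(0,\rho^2I_n/n)$ vectors to obtain
$$T=\sum_{j=1}^ra_j\otimes b_j\otimes c_j .$$

Let $V_{-1},V_0\in\mathbb R^{n\times k}$ be the initial factors in modes $y$ and $z$. At half-steps $s=1,2,3,\dots$, ALS updates modes $x,y,z,\dots$ by
$$V_s=\tilde V_sG_s^\dagger,\qquad \tilde v_{s,i}=T[v_{s-1,i},v_{s-2,i}],\qquad G_s=(V_{s-1}^\top V_{s-1})\circ(V_{s-2}^\top V_{s-2}).$$
Here $T[\cdot,\cdot]$ contracts the two fixed modes, and $\circ$ is the entrywise product. Three half-steps form a *sweep*. Let $\mathcal L_s$ be the squared Frobenius error after half-step $s$. It is nonincreasing in $s$.

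**Technical assumptions.**

**Assumption 1 (Dimension and number of terms).** $n\ge r^3$ and $k\le r^{1+c}$.

**Assumption 2 (Smoothing).** $0<\rho\le r^{-Q}$.

**Assumption 3 (Initialization).** The initial entries are i.i.d. centered Gaussians, independent of the smoothing.

**Main theory.**

**Theorem 1 (Permanent failure of ALS on smoothed tensors).** *There are absolute constants $c,Q,r_0>0$ with the following property. For all $r\ge r_0$ and $n\ge r^3$ there are base vectors of norm at most one, independent of $k$ and $\rho$, such that under Assumptions 1–3, with probability at least $1-r^{-1/10}$,*
$$\mathcal L_s\ \ge\ \big(1-r^{-2/5}\big)\,\|T\|_F^2\qquad\text{for every }s\ge1 .$$
*In particular, the objective converges to a positive limit. The same conclusion holds for every fixed $T$ within Frobenius distance $30\,r^{1-Q}$ of the base tensor.*

**Discussion.** The theorem answers the lower-bound question for ALS, in the sense of exhibiting a hard base. By rescaling, it covers every $\rho\le1$ if base vectors of norm $r^Q$ are allowed. The constant $c$ is very small, $Q$ and $r_0$ are very large, and we have not computed them.

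### 4.2 Conventions and Probabilistic Tools

We work with the unscaled $\bar T$, a fixed $T$ with $\|T-\bar T\|_F\le p^{-1/\theta}$, and $k\le p^\delta m$, $n\ge m^3$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability below every power of $1/p$. We use three levels of approximation.

- $O(\cdot)$ and $\asymp$ hide constants independent of $q$.
- $A\prec B$ means $A\le p^{C\delta}B$ w.o.p., with $C$ independent of $\delta$. We also write $A=O_\prec(B)$. Since $\delta$ is chosen last, such bounds can be iterated for any number of steps fixed before $\delta$.
- $A\lesssim B$ means $A\le p^\vartheta B$, where the choice of constants makes $\vartheta$ as small as we wish. It absorbs $\prec$ and every absolute power of $q$.

Write $\operatorname{col}(A)$ for the largest column norm, $\operatorname{off}(A)$ for the off-diagonal part, and $\odot$ for the columnwise Kronecker product. Unsubscripted matrix norms are operator norms. We often use
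$$\|A\odot B\|\le\operatorname{col}(A)\|B\|,\qquad \operatorname{col}(AB)\le\|A\|\operatorname{col}(B).$$

Every $G_s$ below is invertible, so rescaling columns does not change the later fitted tensors. We may therefore write the update as
$$V_s=\tilde V_s(I+E_s),\qquad E_s=-G_s^{-1}\operatorname{off}(G_s). \tag{2}$$
Thus a half-step is one power iteration for each term, followed by *mixing* with $E_s$. If the diagonal entries of $G_s$ are $\asymp1$ and $\|\operatorname{off}G_s\|=o(1)$, then $\|E_s\|=O(\|\operatorname{off}G_s\|)$ and $\operatorname{col}(E_s)=O(\operatorname{col}(\operatorname{off}G_s))$.

We use three standard facts.

- **Matrix Chernoff** [14]. A sum $S$ of independent positive semidefinite matrices, each of dimension $p^{O(1)}$ and norm at most $R$, satisfies $\|S\|\le6\|\mathbb ES\|+R\log^2p$ w.o.p.
- **Hypercontractivity** [8]. A Gaussian polynomial $f$ of bounded degree satisfies $|f|\prec\|f\|_{L^2}$.
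- **Carbery–Wright** [5]. A nonzero Gaussian polynomial of degree $d$ satisfies $\Pr(|f|\le\epsilon\|f\|_{L^2})=O(d\epsilon^{1/d})$.

**Lemma 2 (Uniform Gram bounds).** *Let $(A_i,B_i)_{i\le k}$ be i.i.d. pairs of positive semidefinite matrices of dimension $p^{O(1)}$, and let $1\le\Lambda,d\le p^{O(1)}$. Suppose that $\|\mathbb EA_1\|\le\Lambda/d$, and that w.o.p. $\operatorname{tr}A_1\le\Lambda$ and $\operatorname{tr}(A_1A_2)\le\Lambda/d$. Suppose the same for $B$, and let $\|\mathbb EA_1\otimes B_1\|\le\psi$.*

*Then w.o.p., simultaneously for all vectors with $a_ia_i^\top\preceq A_i$ and $b_ib_i^\top\preceq B_i$, their Gram matrices satisfy*
$$\max_{i\ne j}|(K_a)_{ij}|\le\sqrt{\Lambda/d},\qquad \|K_a\|\prec\Lambda(1+k/d),\qquad \|\operatorname{off}(K_a\circ K_b)\|\prec k\psi+\Lambda\sqrt k/d .$$

*Proof.* Replace a pair by zero if a trace exceeds $\Lambda$. The first bound follows from $\langle a_i,a_j\rangle^2\le\operatorname{tr}(A_iA_j)$. The second is matrix Chernoff for $\sum A_i$.

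For the third, put $\Pi_i=A_i\otimes B_i$, $S_I=\sum_{i\in I}\Pi_i$ and $\bar S=k\,\mathbb E\Pi_1$. Split the off-diagonal entries according to sibling dyadic intervals $I,J$. Up to a factor $\lceil\log_2k\rceil$, it suffices to bound each $I\times J$ block. Its squared norm is at most $\|S_I^{1/2}S_JS_I^{1/2}\|$.

W.o.p., $\operatorname{tr}(S_I\Pi_j)$ and $\operatorname{tr}(\bar S\Pi_i)$ are at most $R=2k\Lambda^2/d^2$. Truncate at these bounds. Apply matrix Chernoff first to $J$ given $I$, and then to $I$:
$$\|S_I^{1/2}S_JS_I^{1/2}\|\prec\|\bar S^{1/2}S_I\bar S^{1/2}\|+R\prec\|\bar S\|^2+R .\qquad∎$$

The next lemma shows that, for boundedly many steps, mixing perturbs every block of every term by a small relative amount. This includes blocks of very small dimension.

**Lemma 3 (From the average term to every term).** *Let $s$ be bounded. Suppose that w.o.p. $V_1,\dots,V_{s-1}$ are polynomially bounded, and each of $G_1,\dots,G_s$ is within relative distance $p^{-\Omega(1)}$ of a deterministic multiple $\Omega(1)\cdot I$. Let $B$ be a fixed set of rows of $\tilde V_s$. If w.o.p. $\operatorname{col}(B)\le\beta$ and $\|E_s\|\le\eta$, where $\eta\beta\ge p^{-O(1)}$, then $\operatorname{col}(BE_s)\prec\eta\beta$.*

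*Proof.* W.o.p. $\|BE_s\|_F^2\le k\eta^2\beta^2$. The terms are exchangeable, so a given column of $BE_s$ has norm at most $2\eta\beta$ with probability at least $2/3$.

Replace each Gram inverse by a Neumann series of sufficiently large bounded length. The initial factors enter only through their normalized Gram matrices and their contractions with $T$, and these are polynomially bounded w.o.p. So w.o.p. the column is within $\eta\beta$ of a vector $P$ of bounded-degree polynomials in the initial Gaussians.

Thus $\Pr(\|P\|\le3\eta\beta)\ge1/2$. By Carbery–Wright, the polynomial $\|P\|^2$ has $L^2$ norm $O(\eta^2\beta^2)$. Hypercontractivity and a union bound over the columns finish the proof. ∎

### 4.3 One Term in the Trap

Let $F_*$ be the maximum of $F$ over unit vectors, and let $\mathcal M$ be the set of maximizers.

**Lemma 4 (Quadratic growth).** *The set $\mathcal M$ consists of aligned triples $\Psi(\ell)$, one for each labeling, with fixed amplitudes. For unit vectors,*
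$$\operatorname{dist}\big((x,y,z),\mathcal M\big)^2=O\big(F_*-F(x,y,z)\big).$$

*Proof.* First let $x,y,z$ be matrices of Frobenius norm one with $\operatorname{tr}(xyz)\ge1-t$, for small $t$. Then $\|xy\|_F\ge1-t$, so the top singular value $\sigma$ of $x$ is at least $1-t$. Let $v$ be its right singular vector, and put $\beta=\|v^\top y\|^2$. We have
$$(1-t)^2\le\sigma^2\beta+(1-\sigma^2)(1-\beta),$$
so $1-\beta=O(t)$. Also $z=(xy)^\top+O(\sqrt t)$. Hence the triple is within $O(\sqrt t)$ of one of the form $(av^\top,vb^\top,ba^\top)$.

Now let $\xi,\eta,\zeta$ be the vectors of block norms of three unit trap vectors. Then $F\le P$, where
$$P=\xi_0\eta_0\zeta_0+\lambda\Big(\eta_0\zeta_0\sum_\alpha\xi_\alpha+\zeta_0\xi_0\sum_\alpha\eta_\alpha+\xi_0\eta_0\sum_\alpha\zeta_\alpha\Big).$$
For small $\lambda$, $P$ is a small perturbation of $\xi_0\eta_0\zeta_0$. So it has a unique, nondegenerate maximizer on the hemispheres $\xi_0,\eta_0,\zeta_0\ge0$. Its ratios satisfy (1), so they are positive and at most $\lambda$. Aligned triples with these amplitudes attain $\max P$.

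Suppose $F\ge F_*-t$. Then the block norms are within $O(\sqrt t)$ of the maximizer. Moreover $M_0$ and every $M_\alpha$ are at least $1-O(t)$ on the normalized blocks.

The first paragraph, applied to $M_0$, gives unit vectors in $L_{\mathcal U},L_{\mathcal V},L_{\mathcal W}$. Applied to $M_\alpha$, it shows that site $\alpha$ splits off as a tensor factor up to $O(\sqrt t)$. Projecting on these factors one site at a time gives a labeling. Finally, each additional block is determined up to $O(\sqrt t)$ by the main blocks. ∎

We now describe how the labels move. Let the $\ell_\alpha(0)$ be independent uniform unit vectors. For numbers $\kappa_\alpha\asymp\kappa$ determined in the next proof, define the *ideal labels* by $\ell^\circ_\alpha(0)=\ell_\alpha(0)$ and
$$\ell^\circ_\alpha(t+1)=\phi_\alpha(\ell^\circ_\alpha(t)),\qquad \phi_\alpha(\ell)=\frac{\ell-\kappa_\alpha\ell^{\circ3}}{\|\ell-\kappa_\alpha\ell^{\circ3}\|}.$$
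The map $\phi_\alpha$ preserves the signs of the coordinates and the order of their magnitudes. It does not decrease the smallest magnitude or increase the largest.

Call a site *bad* if some coordinate of $\ell_\alpha(0)$ has magnitude below $\tau=p^{-0.01}$. Put
$$\Sigma_\alpha(t)=\begin{cases}I,&\alpha\text{ is bad and }t\ge1,\\ \ell^\circ_\alpha(t)\ell^\circ_\alpha(t)^\top+I/q,&\text{otherwise.}\end{cases}$$
A labeling is *admissible at time $t$* if $\ell_\alpha\ell_\alpha^\top\preceq2\Sigma_\alpha(t)$ for all $\alpha$.

**Lemma 5 (The trap resists noise).** *Let $\nu=p^{-0.61}$. Start from unit trap vectors $y,z$ at distance $\lesssim\kappa$ from unit vectors aligned with $\ell(0)$. At each half-step, contract $F_\kappa$ with the two current vectors, add any error of norm at most $\nu$, and normalize.*

*Then the contraction always has norm $\asymp1$. The two current vectors always lie within $p^{-1/2}$ of unit vectors aligned with a common labeling. That labeling is admissible at a time $t\le p$ that depends only on the half-step.*

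*Proof.* **Step 1: the amplitudes settle.** Compare with the noiseless iteration for $F$ started from the aligned vectors. It keeps the labeling $\ell(0)$. By (1), its ratios contract by a factor $3N\lambda^2$ every two half-steps. It is therefore within $1/p$ of $\Psi(\ell(0))$ after $s_1=O(\log p/\log(1/\lambda))$ half-steps, with an absolute implied constant.

Each half-step multiplies the distance between the two iterations by at most $10$ and adds $O(\kappa)$. Since $10^{s_1}\lesssim1$, the distance stays $\lesssim\kappa$. We use time $t=0$ during this step and count sweeps from its end.

**Step 2: motion near $\mathcal M$.** Let $-H$ be the Hessian of $F$ on the product of spheres at $\Psi(\ell)$. By Lemma 4, $H$ is positive semidefinite, its kernel is the tangent space of $\mathcal M$, and its other eigenvalues are $\asymp1$. Its three diagonal blocks equal $F_*I$. Let $B$ be its block lower triangular part, so that $B+B^\top=H+F_*I$.

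All derivatives of the sweep map that we need are $O(1)$, because $F$ and the $M'_\alpha$ have spectral norm $O(1)$. A sweep sends a displacement $d$ from $\Psi(\ell)$ to $d^+$, where
$$B(d^+-d)=-Hd-\kappa\nabla\sum_\alpha M'_\alpha+O(\nu+\|d\|^2). \tag{3}$$

Consider (3) with only its first term on the right. Then
$$d^{+\top}Hd^+=d^\top Hd-F_*\|d^+-d\|^2,\qquad \|Hd\|=O(\|d^+-d\|).$$
So the seminorm $\|d\|_H$ contracts by a constant factor. Also, $v^\top Bd$ is conserved for every $v\in\ker H$.

For such $v$ we have $v^\top Bv=F_*\|v\|^2/2$. Hence
$$\{d:\ v^\top Bd=0\text{ for all }v\in\ker H\}$$
is a complement of $\ker H$ on which $\|d\|_H\asymp\|d\|$. By the inverse function theorem we may choose $\ell$ before each sweep so that $d$ lies in this complement.

By (3), $\ell$ then moves by $O(\kappa+\|d\|^2)$ in a sweep. The new displacement has seminorm at most $(1-\Omega(1))\|d\|_H+O(\kappa+\|d\|^2)$. Therefore $\|d\|\lesssim\kappa$ forever, including at intermediate half-steps.

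The form $F$ is invariant under an orthogonal change of basis at each site. So the bilinear form $v^\top Bv'$ on $\ker H$ is invariant under the stabilizer of $\ell$. By Schur's lemma, it vanishes between different sites and is a multiple of the standard inner product on each site. These multiples are $\asymp1$ and do not depend on $\ell$.

On $\mathcal M$, the form $M'_\alpha$ is a positive constant times $\sum_a\ell_{\alpha,a}^4$. Pairing (3) with $\ker H$ therefore gives
$$\ell_\alpha\leftarrow\phi_\alpha(\ell_\alpha)+O(\nu)$$
for suitable $\kappa_\alpha\asymp\kappa$.

**Step 3: the labels follow the ideal labels.** Fix a site that is not bad. For unit vectors with equal signs, use Hilbert's projective distance
$$\max_a\log(\ell_a/\ell'_a)-\min_a\log(\ell_a/\ell'_a).$$
Here the maximum is nonnegative and the minimum is nonpositive.

Suppose all magnitudes are at least $\tau/2$. The map $\ell_a\mapsto\ell_a-\kappa_\alpha\ell_a^3$ multiplies each logarithmic ratio by a number in $[0,1-\Omega(\kappa\tau^2)]$. Normalization does not change the distance, so $\phi_\alpha$ contracts it by $1-\Omega(\kappa\tau^2)$. The error adds $O(\nu/\tau)$.

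By induction, the distance to the ideal label stays $O(\nu/(\kappa\tau^3))=O(p^{-0.02})$, and all magnitudes stay above $\tau/2$. The same contraction shows that after $p$ sweeps the ideal label is exponentially close to its normalized sign vector. So at sweep $t$ the label is within $q^{-1/2}$ of $\ell_\alpha^\circ(\min\{t,p\})$. This gives admissibility. ∎

### 4.4 Many Terms in the Trap

Rescale the initial entries to variance $1/m$. For each term, let $\ell_\alpha(0)$ be its normalized initial block $g_\alpha$. A site is bad with probability $O(q^{3/2}\tau)\le p^{-0.009}$. Hence
$$\Pr(\text{some term has more than }300\text{ bad sites})\le p^{-0.3}. \tag{4}$$
We exclude this event whenever a time $t\ge1$ is used. When applying Lemma 2, we set the matrices of such terms to zero.

Let $h^\circ_s=\sqrt m\,h^\circ_{s-1}\circ h^\circ_{s-2}$, started from the term's initial scaffold blocks. Its coordinates are i.i.d. Gaussian monomials divided by $\sqrt m$. For bounded $s$ it has the following properties.

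- $\|h_s^\circ\|_\infty\prec m^{-1/2}$, and $\|h_s^\circ\|^2$ is a positive constant plus $O_\prec(m^{-1/2})$.
- Its signs have period three in $s$.
- Two consecutive sign vectors are uniform and independent, both of each other and of the magnitudes.

In particular, consecutive vectors $h^\circ$ satisfy the hypotheses of Lemma 2 with $\Lambda\prec1$, $d=m$ and $\psi=O(m^{-2})$.

Put $\Gamma_{\mathcal U}=\bigotimes_{\alpha\in\mathcal U}\Sigma_\alpha(t)+I/p$, and similarly for $\mathcal V,\mathcal W$. The *envelope* of a term in mode $x$ is
$$A=h_s^\circ h_s^{\circ\top}\ \oplus\ (I\otimes\Gamma_{\mathcal U}\otimes\Gamma_{\mathcal V}),$$
where $I$ acts on the list of $O(q^2)$ trap matrices. The other modes are cyclic. During loading we use $t=0$. Afterwards we drop the scaffold summand and use the time given by Lemma 5.

We call $\tilde V_s$ *regular* if, after division by a common scale, its columns have norm $\asymp1$ and it is the sum of three parts:

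- a *main part*, whose columns satisfy $v_iv_i^\top\preceq\Lambda A_i$ with $\Lambda\lesssim1$;
- a *minor part* outside the scaffold and trap blocks, with column norms $\lesssim p^{-1/2}$ and operator norm $\lesssim p^{0.19}$;
- a *remainder*, with column norms $\lesssim p^{-1}$.

We call $E_s$ *small* if $\operatorname{col}(E_s)\le p^{-0.805}$ and $\|E_s\|\le p^{-0.41}$.

**Lemma 6 (Mixing stays small).** *The following hold w.o.p. at all half-steps.*

1. *Let two trap vectors of a term be within $p^{-1/2}$ of vectors of norm $O(1)$ aligned with one admissible labeling. Their contraction with $F_\kappa$ is $v+O(p^{-1})$, where $vv^\top\preceq O(q)A$.*
2. *For admissible labelings of all terms, the matrices with columns $\ell_{\mathcal U}$, or with columns $\ell_{\mathcal W}$, have norm $\lesssim p^{0.69}$.*
3. *If $\tilde V_{s-2},\tilde V_{s-1}$ are regular and $E_{s-2},E_{s-1}$ are small, then $E_s$ is small. If $\tilde V_s$ is also regular, then $\operatorname{col}(V_s-\tilde V_s)\lesssim p^{-0.615}$ relative to its scale.*

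*Proof.* **Part 1.** Expand around the aligned vectors $y^\circ,z^\circ$. The vector $F[y^\circ,z^\circ]$ is aligned, so its outer product is dominated by $O(1)A$. The contraction of the two errors is $O(p^{-1})$.

Every other contribution has norm $O(p^{-1/2})$ and is a contraction with $z^\circ$ or $y^\circ$. In the first case it has $\ell_{\mathcal U}$, with at most one site removed, as a tensor factor. Since $\Sigma_\alpha\succeq I/q$ and $\Gamma_{\mathcal V}\succeq I/p$, it is dominated by $O(q)A$. The second case is symmetric, and there are $O(1)$ contributions.

**Part 2.** By symmetry, $\mathbb E\Sigma_\alpha\preceq3I/q$. Ideal labels have independent uniform signs and coordinates $\prec q^{-1/2}$. So by Hoeffding's inequality, two different terms satisfy $\operatorname{tr}(\Sigma_\alpha\Sigma'_\alpha)\prec1/q$ at each site that is bad for neither. At the at most $600$ other sites the trace is at most $q$. Thus
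$$\|\Gamma\|=O(1),\qquad\operatorname{tr}\Gamma\lesssim1,\qquad\|\mathbb E\Gamma\|\lesssim1/p,\qquad\operatorname{tr}(\Gamma\Gamma')\lesssim1/p .$$
Lemma 2 with $d=p$ gives Part 2.

**Part 3.** The three site sets are independent. Bounding one copy of the shared $\Gamma$ by $O(1)I$ shows that consecutive envelopes satisfy Lemma 2 with $d=p^2$ and $\psi\lesssim p^{-3}$. Only polynomially many pairs of envelopes occur.

Hence the Gram matrices $\tilde K,\tilde K'$ of consecutive regular matrices satisfy
$$\max_{i\neq j}|\tilde K_{ij}|\lesssim p^{-1},\qquad\|\tilde V\|\lesssim p^{0.19},\qquad\|\operatorname{off}(\tilde K\circ\tilde K')\|\lesssim p^{-0.62}. \tag{5}$$
Lemma 2 gives this for the main parts. The minor parts are orthogonal to the main parts and add $\lesssim p^{-1}p^{0.38}$ to the last norm. The remainders have operator norm $\lesssim\sqrt k/p\lesssim p^{0.19}$, and they change $\tilde V\odot\tilde V'$ by $\lesssim p^{-0.81}$.

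For either input put $\Delta=\tilde VE$. Then $\operatorname{col}(\Delta)\lesssim p^{-0.615}$ and $\|\Delta\|\lesssim p^{-0.22}$. So $V^\top V-\tilde K$ has entries $\lesssim p^{-0.615}$ and column norms $\lesssim p^{-0.22}$. With (5),
$$\operatorname{col}(\operatorname{off}G_s)\lesssim p^{-1}p^{0.19}+p^{-0.615}p^{-0.22}\lesssim p^{-0.81}.$$
Also $\|V\odot V'-\tilde V\odot\tilde V'\|\lesssim p^{-0.615}p^{0.19}$, and $\|\tilde V\odot\tilde V'\|=O(1)$. Hence $\|\operatorname{off}G_s\|\lesssim p^{-0.425}$.

Both bounds beat the definition of smallness by a fixed power of $p$. They survive rescaling the columns by factors $\asymp1$. The last claim is the bound on $\operatorname{col}(\Delta)$ at half-step $s$. ∎

### 4.5 Loading

**Proposition 7 (Every term enters the trap).** *There is a constant $s_0$, divisible by three, such that the following holds w.o.p. for $s\in\{s_0-1,s_0\}$. The matrix $\tilde V_s$ is regular and $E_s$ is small. In each normalized column of $V_s$:*

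- *the trap part is at distance $\lesssim\kappa$ from a unit vector aligned with $\ell(0)$;*
- *the atom, if the mode has one, has norm at most $p^{-1/2}$;*
- *all remaining coordinates together have norm at most $p^{-1}$.*

*Proof.* We use the scaling (2), without normalizing.

**Step 1: templates and exponents.** Assign a *template* to every block outside the scaffold.

- For a label or the clock, it is the normalized initial block.
- For an atom, a chain block or an amplifier block, it is the corresponding tensor product of these vectors.
- For the trap part of a mode, it is a vector aligned with $\ell(0)$, with $\mu_0=1$.
- For the carrier of a block with template $g^\circ\in\mathbb R^d$, it is $(\sqrt d\,g^\circ_{a(j)}h^\circ_j)_j$.

Each form maps templates, together with $h^\circ$ in the case of a carrier, to a positive multiple of a template. The multiple is comparable to the weight of the form, where the weight of a carrier means $\gamma$. The feedback of carriers on the scaffold will be treated as an error.

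This description has two inaccuracies, both of relative size $\prec\kappa$. One comes from $F_\kappa-F$. The other arises when a carrier returns coordinate $a$ of its block multiplied by
$$d\sum_{j:\,a(j)=a}h^\circ_{s,j}h^\circ_{s',j},\qquad s\equiv s'\pmod 3 .$$
The summands are i.i.d. and nonnegative. So this factor is a positive constant plus $O_\prec(\sqrt{d/m})$, and $\sqrt{d/m}\le p^{-0.78}$.

Since all multiples are positive, nothing cancels. The coefficient of a template is $\asymp p^{\mathsf e}$, where the *exponent* $\mathsf e$ of a block is the largest exponent among its incoming contributions. Initially the labels have exponent $-1.19+1/(2N)$, the clock has exponent $-0.78$, and the other templates have exponent $-\infty$. We now solve this recursion. In doing so, constants in $O(\cdot)$ depend only on $N$.

The labels keep their exponent. After at most $2N$ half-steps, the chains supply the exponents $-K_0,-K_0,-K_1$ to $u,w,y^0$. Feedback through a chain is too small to change these exponents or those of its endpoints.

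The clock has exponent $-0.78+\theta t$ after sweep $t$. Take $t_0=0.18/\theta$ to be an even integer. In sweep $t$, passing through an amplifier adds $\theta(t-1-t_0)$ to an exponent. So both atoms stay at $-K_0$ until sweep $t_0$. At sweep $t_0+j$ they have exponent $-K_0+\theta j^2+O(\theta j)$.

Let $t_*$ be the first sweep at which $w$ reaches $-0.601$. Then $t_*-t_0=O(\theta^{-1/2})$. Around $t_*$, up to $O(\sqrt\theta)$, the atoms and amplifier blocks have exponent $-0.601$, and the clock and its carrier have exponent $-0.6$.

The exponents of the trap parts obey
$$\begin{aligned}\mathsf x_t&=0.689+\mathsf y_{t-1}+\mathsf z_{t-1},\\ \mathsf y_t&=\max\{0.689+\mathsf x_t+\mathsf z_{t-1},\,-K_1\},\\ \mathsf z_t&=\max\{0.689+\mathsf x_t+\mathsf y_t,\ 0.521+\mathsf u_t+\mathsf w_t\}.\end{aligned}$$
First solve this with $\mathsf z_t$ given by its second term. That term is nondecreasing and reaches $-0.681+O(\sqrt\theta)$ at $t_*$, in increments $O(\sqrt\theta)$. Then $\mathsf y_t+K_1$ is nondecreasing and independent of $K_1$, and it is of order $\theta^{-1/2}$ at $t_*$.

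**We choose $K_1$ so that $\mathsf y_{t_*}=-0.681$.** For small $\theta$ this gives $K_1\ge K_0$. Before $t_*$ we have $\mathsf y_t<-0.689$. So the first term in $\mathsf z_t$ equals $1.378+\mathsf y_{t-1}+\mathsf y_t+\mathsf z_{t-1}\le\mathsf z_{t-1}$, which justifies omitting it.

From $t_*$ on, the exponents are as follows, up to $O(\sqrt\theta)$.

| Sweep | $\mathsf x$ | $\mathsf y$ | $\mathsf z$ | $\mathsf u$ | $\mathsf w$ |
|---|---|---|---|---|---|
| $t_*$ | −0.689 | −0.681 | −0.681 | −0.601 | −0.601 |
| $t_*+1$ | −0.673 | −0.665 | −0.649 | −0.601 | −0.601 |
| $t_*+2$ | −0.625 | −0.585 | −0.521 | −0.601 | −0.601 |
| $t_*+3$ | −0.417 | −0.249 | 0.023 | −0.601 | −0.601 |
| $t_*+4$ | 0.463 | 1.175 | 2.327 | −0.057 | 0.487 |

The scaffold has exponent zero. We put $s_0=3(t_*+4)$.

**Step 2: ALS follows the templates.** The initial contents of the blocks that have exponent $-\infty$ leave a *residue*. We bound it with a deterministic sequence $J_s$, where $J_s=1$ for $s\le1$. In each later half-step, $J_s$ is multiplied by

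- $p^{-1/4000}$ until sweep $t_0/2$;
- $1$ from then until sweep $t_0$;
- $p^2$ afterwards.

From sweep $t_0/2$ to the end, $J_s\le p^{-\Omega(1/\theta)}$. All finite exponents are $-O(\theta^{-1/2})$ or larger, so the residue is then negligible.

Let $\xi_s=p^{0.689}F_\kappa[\xi_{s-1},\xi_{s-2}]$, started from the initial trap parts. We prove the following by induction. The claims hold for $\tilde V_s$ with $1\le s\le s_0-3$, and for $V_s$ with $1\le s\le s_0-4$.

- **(a)** Each scaffold block is $h^\circ_s+O_\prec(m^{-1/2})$.
- **(b)** Every other block, of exponent $\mathsf e$, is a multiple of its template, plus $O_\prec(\kappa p^{\mathsf e})$, plus a residue. The template's coefficients are within a factor $1+O(q^{-1/3})$ of deterministic numbers. Labels, clock and carriers have no residue. Each matrix of a trap residue has operator norm $\prec p^{-0.69}J_s$. Other residues have norm $\prec p^{-0.859}J_s$.
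- **(c)** In the first $10^5$ sweeps, each trap part is $\xi_s+O_\prec(m^{-1/2})$.

The contribution of $T-\bar T$ is below all these error bounds. We count coordinates outside the blocks as residue.

*Contraction with $T$.* The initial trap matrices, $e^y$ and $w$ have operator norm $\prec\sqrt{p/m}=p^{-0.69}$. So at $s=1$ the injection gives $u$ a residue $\prec p^{0.521-1.38}=p^{-0.859}$. The amplifiers give residues $\prec p^{0.6-0.69-0.78}$.

For (a), use $\|h^\circ\|_\infty\prec m^{-1/2}$. The product of two errors contributes $\prec\sqrt m\cdot m^{-1}$. The clock satisfies $\sqrt D\|\chi\|_\infty\prec\|\chi\|$, because $\sqrt D\kappa<1$. Thus its carrier changes the scaffold by $\lesssim p^{-1.2}$. The label carriers change it by less.

For (b), relative errors propagate by bilinearity. Apart from carriers, each form involved has spectral norm comparable to its weight. A carrier contracted with $h^\circ$ has operator norm $\prec\gamma$. The scaffold error adds a relative error $\prec\sqrt{d/m}$.

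Next consider the residues. Each output matrix of $F_\kappa$ is a sum of $O(q^2)$ products of two input matrices and a matrix unit. Until sweep $t_0/2$, the trap form therefore multiplies residues by $\prec q^2p^{0.689-0.69}$. The injection and the amplifiers contribute at most $p^{-0.08}$ times the residue bounds. Both factors are below $p^{-1/2000}$, as the definition of $J_s$ requires. Until sweep $t_0$ all factors are $\prec1$, and afterwards they are at most $p^2$.

The clock acquires no residue, for the following reason. After its first update, an amplifier block has $\chi$'s template as a tensor factor, up to $\prec\kappa$ times its norm bound. The early feedback of residues on the clock is $\prec p^{0.6-1.718}$, which is below $p^{-0.33}\|\chi\|$. It is parallel to the template up to an allowed error. Feedback from the chains on the labels is $\prec p^{-3}$, also an allowed error.

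For (c), the same product bound shows that deviations from $\xi$ do not grow. The injection adds $\prec p^{0.521-1.718}<m^{-1/2}$.

*Gram matrices.* For $s=1,2$, the normalized inner products of the columns of $V_0$ are $\prec n^{-1/2}\le m^{-3/2}$. Hence $\|E_s\|\prec m^{-1/2}$.

For later steps we first check that the $\xi_s$ satisfy Lemma 2 with $d=m$ and $\psi\prec m^{-2}$. For $s\ge1$, their matrices have operator norm $O(q^2p^{-0.691})$ in every fixed moment.

Take one matrix $X$ from mode $x$ and one matrix $Y$ from mode $y$. Their joint law is invariant under signed permutations at all but one site of $\mathcal U$, acting on the rows of $X$. The same holds for $\mathcal W$ and the columns of $Y$. Averaging over these groups bounds the second-moment matrices of $X$ and of $X\otimes Y$ by
$$q^{O(1)}p^{-1}\,\mathbb E\|X\|^2\qquad\text{and}\qquad q^{O(1)}p^{-2}\,\mathbb E\|X\|^2\|Y\|^2 ,$$
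with absolute exponents of $q$. Even after summing over the matrices, these are below $1/m$ and $1/m^2$. Hypercontractivity bounds the inner products between different terms. The other pairs of modes are symmetric, and $\xi$ is independent of $h^\circ$.

Split the rows of a factor into at most three groups.

- $R_1$ consists of the scaffold rows, and also the trap rows during the first $10^5$ sweeps. By (a), (c) and Lemma 2, $\|R_1\|\prec1$, and its columns have inner products $\prec m^{-1/2}$. For consecutive factors, the Gram matrix of $R_1\odot R_1'$ has off-diagonal part of norm $\prec m^{-1/2}$.
- $R_2$ consists of the rows outside the scaffold and trap. Up to and just after sweep $10^5$, $\operatorname{col}(R_2)\lesssim p^{-0.78}$, so $\|R_2\|\lesssim p^{0.41}$. After sweep $10^5$ the residues are below $p^{-10}$, and $\operatorname{col}(R_2)\lesssim p^{-0.6}$. The templates of the clock, its carrier, the atoms and the amplifier blocks have second moments $O(1/D)$. All other blocks are $\lesssim p^{-1.19}$. Matrix Chernoff then gives $\|R_2\|\lesssim p^{-0.6}\sqrt{k/D}+1\lesssim p^{0.18}$.
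- $R_3$ consists of the trap rows after sweep $10^5$. Put $f=p^{\mathsf e}$. By Lemma 2, its aligned part has norm $\lesssim fp^{0.19}$ and inner products $\lesssim f^2/p$. Including the errors, its inner products are $\lesssim f^2\kappa$. Also $\|R_3\|\lesssim fp^{0.63}$ and $\|R_3\odot R_3'\|\lesssim ff'p^{0.19}$.

For $s\le s_0-4$, both inputs have $f\lesssim p^{-0.417}$. Their Gram matrices then have off-diagonal entries $\prec m^{-1/2}$ and column norms $\prec1$. Thus $\operatorname{col}(E_s)\prec m^{-1/2}$.

For the operator norm, the pair $(R_2,R_2')$ contributes $\lesssim p^{-0.74}$. The pairs of $R_1$ with $R_2$ contribute $\lesssim p^{-1.2}$. The pairs involving $R_3$ contribute $\lesssim p^{0.06}\max\{f,f'\}^2$. Thus $\|E_s\|\lesssim p^{-0.74}$.

At $s=s_0-3$, one input has $f\lesssim p^{-0.249}$, and the same calculation gives
$$\operatorname{col}(E_s)\lesssim p^{-1.058},\qquad\|E_s\|\lesssim p^{-0.438}. \tag{6}$$

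*Mixing.* For $s\le s_0-4$, mixing changes the columns of $R_1$ by at most $\|R_1\|\operatorname{col}(E_s)\prec m^{-1/2}$. This preserves (a) and (c).

Column norms concentrate by (a) and (b), so Lemma 3 applies to every other block. It gives a relative error $\lesssim p^{-0.74}$, which is below $\kappa$. The Frobenius norm of a trap residue is $\lesssim\sqrt p$ times its operator-norm bound, so that bound is preserved too. This proves (b) and closes the induction.

**Step 3: the trap takes over.** The matrices $\tilde V_{s_0-4}$ and $\tilde V_{s_0-3}$ are regular. Indeed, (a) handles their scaffold rows, and $R_2$ is a minor part. Their trap rows are handled by Lemma 6(1), together with (b) for the injection. Step 2 and (6) show that the corresponding $E_s$ are small.

We treat the last three half-steps in turn. In each of them, Lemma 6(3) shows that $E_s$ is small. Once regularity is checked, it also shows that the trap part stays aligned to relative error $\lesssim\kappa$. The same holds at $s_0-3$.

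Column norms therefore still concentrate, and Lemma 3 applies. Mixing changes each block by $\prec p^{-0.41}$ times its norm bound. By (6), the scaffold error at $s_0-3$ is $\lesssim p^{-1.058}$.

- *Mode $x$, scale $p^{0.463}$.* The scaffold is $h^\circ$ up to $\lesssim p^{-1.058}$. The injection gives the atom a multiple of $\ell_{\mathcal U}$ of size $\lesssim p^{-0.057}$, up to a relative error $\lesssim\kappa$. After scaling, this multiple is a minor part by Lemma 6(2). Everything else outside the trap is $\lesssim p^{-0.6}$, and so is a remainder.
- *Mode $y$, scale $p^{1.175}$.* The atom is a multiple of $\ell_{\mathcal W}$ of size $\lesssim p^{0.487}$, plus an error $\lesssim1$. The scaffold is $\lesssim1$, since the product of its two input errors contributes $\lesssim p^{1.19-0.41-1.058}$. All other blocks outside the trap are also $\lesssim1$.
- *Mode $z$, scale $p^{2.327}$.* Bound each loader form by its spectral norm. The scaffold contributes $\lesssim p^{1.19}$, the amplifiers $\lesssim p^{1.087}$, the injection $\lesssim p^{0.951}$, and the other forms less. All of these are remainders.

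In each case the contribution of $F_\kappa$ is covered by Lemma 6(1), so $\tilde V_s$ is regular. Dividing the last two cases by their scales gives the proposition. ∎

### 4.6 Proof Assembly

*Proof of Theorem 1.* Assume the events of Lemma 6 and Proposition 7, and exclude the event in (4). From half-step $s_0$ on, normalize the columns after every update and divide $T$ by $p^{0.689}$.

We prove by induction on $s$ that:

1. $\tilde V_s$ is regular and $E_s$ is small;
2. every atom has norm at most $p^{-1/2}$, and all other non-trap coordinates of a term together have norm at most $p^{-1}$;
3. the normalized trap part of every term follows the noisy iteration of Lemma 5.

Proposition 7 starts the induction. Suppose the claims hold before half-step $s$. Then $E_s$ is small by Lemma 6(3). By Lemma 5, the two inputs of each term are within $p^{-1/2}$ of vectors aligned with an admissible labeling. Consider the three parts of a column of $\tilde V_s$.

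- Its trap part is the contraction with $F_\kappa$, up to $O(p^{-1})$. It has norm $\asymp1$, and Lemma 6(1) applies to it.
- Its atom is a multiple of $\ell_{\mathcal U}$ or $\ell_{\mathcal W}$ of size $O(p^{-0.168}p^{-1/2})$, up to $O(p^{-1})$. By Lemma 6(2), these multiples form a minor part.
- The rest is $O(p^{-1.499})$. The scaffold contributes $O(p^{0.501}p^{-2})$, the amplifiers contribute $O(p^{-1/2}p^{-1})$, and all other forms contribute less.

So $\tilde V_s$ is regular, and mixing changes each column by $\lesssim p^{-0.615}$. This is below $\nu$, which proves the third claim and the bound on the atoms. Mixing multiplies the bound on the rest by at most $1+\sqrt k\operatorname{col}(E_s)\lesssim p^{0.385}$, which leaves it below $p^{-1.1}$. The induction is complete.

Return to the original scale of $T$. The fitted tensor $S$ after a half-step is an orthogonal projection of $T$, so $\mathcal L_s=\|T\|_F^2-\|S\|_F^2$. For $s>s_0$,
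$$\|S\|_F^2=\operatorname{tr}(\tilde V_sG_s^{-1}\tilde V_s^\top)=O(kp^{1.378})=O(p^{3.758+\delta}).$$
The scaffold alone gives $\|T\|_F^2\ge m^2/2=p^{4.76}/2$. Hence $\mathcal L_s\ge(1-1/p)\|T\|_F^2$ for $s>s_0$. By monotonicity this holds for all $s\ge1$.

Given $r$, take the largest $q$ with $(3N+2)m\le r$, so that $r\asymp m$. Put $c=\delta/3$. For large $r$, Assumption 1 gives $k\le p^\delta m$ and $n\ge m^3$. Also $1/p\le r^{-2/5}$, and the total failure probability is at most $2p^{-0.3}\le r^{-1/10}/2$.

Pad the decomposition of Lemma 1 with zero vectors to $r$ terms. Divide it by a polynomial factor so that all base vectors have norm at most one. ALS is equivariant under this scaling.

Except with exponentially small probability, all smoothing vectors have norm at most $2\rho$. The smoothed tensor is then within $30r\rho\le30\,r^{1-Q}$ of the base. For a large constant $Q$, this lies within the rescaled radius $p^{-1/\theta}$ used above. ∎

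## 5 Conclusion and Discussions

Smoothing makes a low-rank tensor easy for spectral methods, but ALS can still fail on it with polynomially more terms than the rank. In our example ALS keeps each term near a maximizer of the trap form, and it never fits the much larger diagonal scaffold.

Three questions remain. The first is the correct exponent, since our $c$ is tiny and the guarantee of [2] uses $O(r^2)$ terms. In our proof $c$ is limited by the loading phase, where the loss $k/m$ compounds over many sweeps. The second is whether failure persists when the smoothing is comparable to the base vectors. The third is whether a loader is needed at all. The plain matrix multiplication tensor, which is a difficult instance for numerical decomposition [12, 13], is a natural candidate for a simpler example.

## References

1. A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014.
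2. D. Arvanitakis, V. Srinivas, A. Vijayaraghavan. Guarantees for alternating least squares in overparameterized tensor decompositions. NeurIPS, 2025.
3. D. Arvanitakis, V. Srinivas, A. Vijayaraghavan. Open problem: How much overparametrization is needed for ALS in tensor decomposition? COLT, PMLR 336:7105–7110, 2026.
4. A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
5. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
6. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
7. H. Derksen. On the nuclear norm and the singular value decomposition of tensors. *Found. Comput. Math.* 16, 2016.
8. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
9. R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16, 1970.
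10. N. Hu, M. Iwen, D. Needell, R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.
11. V. Sharan, G. Valiant. Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use. ICML, 2017.
12. A. Smirnov. The bilinear complexity and practical algorithms for matrix multiplication. *Comput. Math. Math. Phys.* 53, 2013.
13. P. Tichavský, A.-H. Phan, A. Cichocki. Numerical CP decomposition of some difficult tensors. *J. Comput. Appl. Math.* 317, 2017.
14. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
15. A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.* 33, 2012.
16. X. Wang, C. Wu, J. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. NeurIPS, 2020.
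17. D. Zhang, X. Tang, X. Yin, X. Chen, J. Qian, D. Zou. VALG: An agentic system for ML theory research. arXiv:2608.13060, 2026.
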